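# Inverting Evolution at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A Cavender-Farris tree describes how a two-state character evolves along a phylogeny. Farach and Kannan showed that if all pairs among $n$ species are correlated, then $k$ characters determine the tree, in polynomial time, to within variational distance $O(n\sqrt{\ln n/k})$. The known lower bound is $\Omega(\sqrt{n/k})$.

We close the gap in the exponent of $n$ under the same hypothesis, with no lower bound on edge lengths. For every fixed $\gamma>0$, our algorithm returns a tree within distance $O(n^{1/2+\gamma}/\sqrt k)$. It runs in time $k\,n^{O(\log d)}$, where $d$ is the largest degree after contracting the edges too short for pairwise distances to detect. This is quasi-polynomial for every tree. It is polynomial if $d$ is bounded or if the topology is supplied.

A variant runs in polynomial time on every tree. Up to logarithmic factors, it replaces $n$ in the Farach-Kannan bound by $\sqrt n+L$, where $L$ is the expected number of changes per character.

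# 1 Introduction

A *phylogeny* records the descent of a set of species from a common ancestor. It is inferred from aligned sequences, in which each column is one observation of the process that ran down the tree. Columns are in limited supply, so it matters how quickly the output of a method approaches the truth as they accumulate.

## 1.1 The Model and Its Rates of Convergence

In a *Cavender-Farris tree* (CFT), the root receives a random bit and passes it down the tree. Each edge $e$ independently changes the bit with probability $p_e\in[0,1/2)$. The vector of bits at the $n$ leaves is a *character*. The distance $V(S,S')$ between two CFTs is the $\ell_1$ distance between their distributions of characters. We take the root bit to be uniform, and remove this restriction in Section 3.4.

We keep the hypothesis of Farach and Kannan [10], for a known constant $\alpha\in(0,1/2)$:

**(A)** Any two leaves differ with probability at most $1/2-\alpha$.

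**Problem:** Learning a CFT.

**Input:** $k$ independent characters from an unknown CFT $S$ satisfying (A).

**Output:** A CFT $\hat S$ for which $V(S,\hat S)$ is small.

The main theorem of [10] achieves $V\le 12n\sqrt{6\ln n}/(\alpha\sqrt k)$, and that paper asks whether the dependence on $n$ and $k$ can be tightened. Ambainis, Desper, Farach and Kannan [2] proved a lower bound of $\Omega(\sqrt{n/k})$ and nearly matched it on restricted classes of trees. This lower bound holds under (A), because a star with one noiseless leaf encodes a product of $n-1$ coins of unknown bias.

Cryan, Goldberg and Goldberg [6] removed (A) at the price of a much larger polynomial. Also without (A), Kandiros, Daskalakis, Dagan and Choo [13] reach error $\epsilon$ in polynomial time from $\tilde O(n^{14}/\epsilon^6)$ characters, or $\tilde O(n^4/\epsilon^2)$ if the topology is known. They note that $\tilde O(n/\epsilon^2)$ characters suffice when running time is ignored. Clancy, Lyu and Roch [5] analyze likelihood maximization on a known topology with small, comparable edge probabilities. For the whole class (A), we know of no earlier method that improves the exponent of $n$ in [10] without an exponential search.

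Put $\sigma=\sqrt{\ln n/k}$. Let $d$ be the largest degree of the unrooted tree after contracting all internal edges with $p_e\le5\sigma/\alpha$. For fixed $\gamma>0$ and any $2\le M\le\sqrt n$, Theorem 1 gives

$$V(S,\hat S)=O\!\left(\frac{n}{M^{1-\gamma}}\sqrt{\frac{\ln n}{k}}\right)\quad\text{in time}\quad k\,n^{O(1)}d^{O(\log M)}.$$

A large constant $M$ improves the bound of [10] by any constant factor in polynomial time. The choice $M=\sqrt n$ lowers the number of characters needed from $\tilde O(n^2/\epsilon^2)$ to $\tilde O(n^{1+\gamma}/\epsilon^2)$. Theorem 2 gives $V=\tilde O((\sqrt n+L)/\sqrt k)$ in polynomial time, where $L=\sum_ep_e<n$.

Pairwise distances estimate every edge to within about $\sigma$. Our method estimates an edge more accurately when a change on it is easier to recognize. We show that $O(\log M)$ leaves recognize such a change almost as well as all the leaves do, and that the remaining errors add essentially in squares.

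Several tools come from earlier work. The convolution form of the model underlies Hadamard conjugation [12]. Assembling a tree from minima over quartets is due to Buneman [4]; see also [3]. Leaving undetectable edges contracted appears in [7, 11], and ancestral estimates are used to sharpen reconstruction in [14]. Flows are used to study ancestral reconstruction in [9]. The potential function in Lemma 5 is that of Abbe, Cornacchia, Gu and Polyanskiy [1].

Section 2 defines the visibility of an edge and shows that it is local. Section 3 gives the algorithm and proves the theorems. Section 4 lists the remaining gaps.

Throughout, $n\ge4$, $\gamma\in(0,1)$, $\beta=\gamma/4$ and $2\le M\le\sqrt n$. Constants $C$ depend only on $\alpha$ and $\gamma$, and constants $C_\alpha$ only on $\alpha$. Both may change from line to line. Running times count operations on real numbers.

# 2 Visibility in Cavender-Farris Trees

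Unroot $S$, suppress vertices of degree two, and insert edges of probability zero to obtain a binary tree $T$. Define lengths $w_e$ by $p_e=(1-\exp(-2w_e))/2$, so that $e$ carries a Poisson number of changes with mean $w_e$. Hypothesis (A) says that every path has length at most $\Lambda=\frac12\ln\frac1{2\alpha}$. Call nonnegative lengths with this property *admissible*. They satisfy $2\alpha w_e\le p_e\le w_e$.

For a set $J$ of leaves, let $G_J$ be the group $\{0,1\}^J$ modulo complementation. Its nonzero elements are the *splits* of $J$. Character distributions are invariant under complementation, so passing to $G_J$ preserves $V$. Each edge induces an element of $G_J$, and the weight of a split is the total length of the edges inducing it.

Write $\|\cdot\|$ for the $\ell_1$ norm, $P\phi$ for $\sum_xP(x)\phi(x)$, $P^A$ for the translate of $P$ by $A$, and $P_J$ for a marginal. For real weights $u$ on splits, define by convolution

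$$\mathcal P_u=\exp\Big(-\sum_Au_A\Big)\sum_{j\ge0}\frac{u^{*j}}{j!}.$$

The character distribution of $S$ is $\mathcal P_w$. The series shows that

$$\mathcal P_u*\mathcal P_v=\mathcal P_{u+v},\qquad |\mathcal P_{-v}|\le\exp(2\|v\|)\,\mathcal P_v\quad\text{for }v\ge0.\tag{1}$$

If $0\le v\le u$, $\delta=u-v$, $P=\mathcal P_u$ and $Q=\mathcal P_v$, then expanding $P=Q*\mathcal P_\delta$ gives

$$\exp(-\|\delta\|)\,Q\le P\le Q+\sum_B\delta_BP^B,\qquad\|P-Q\|\le2\|\delta\|,\tag{2}$$

$$\Big\|P-Q-\sum_B\delta_B(Q^B-Q)\Big\|\le4\|\delta\|^2\quad\text{if }\|\delta\|\le\tfrac12.\tag{3}$$

**Definition:** For $M'\ge1$, an *$M'$-test* for $P$ is a function $\phi:G_J\to[0,M']$ with $P\phi^2\le1$. The *visibility* $I_{M'}(P,A)$ is the maximum of $P^A\phi$ over all such tests. We write $I$ for $I_M$.

Visibility lies between $1$ and $M'$, and doubling $M'$ at most doubles it. It cannot increase when leaves are discarded. By Jensen's inequality, it also cannot increase when $P$ is convolved with a probability distribution.

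## 2.1 Two Properties of Visibility

**Lemma 1** *There is a function $R\ge0$ with $PR^2\le I(P,A)^2$ such that $P^A-RP$ is a nonnegative measure of mass at most $I(P,A)/M$.*

**Proof:** Write $I=I(P,A)$. Let $R=\min\{P^A/P,MI\}$, with $R=MI$ where $P=0$, and let $\phi=R/I$. If $s^2=P\phi^2>1$, then $\phi/s$ is a test with $P^A\phi/s\ge Is>I$, which is impossible. So $\phi$ is a test, and $PR^2\le I^2$. The measure $P^A-RP$ is supported where $\phi=M$, so its mass is at most $P^A\phi/M\le I/M$. ■

**Lemma 2** *In the notation of (2), suppose $\sum_B\delta_BI_{M'}(P,B)\le1/(2M')$. Then for every $A$,*

$$\tfrac12I_{M'}(P,A)\le I_{M'}(Q,A)\le4I_{M'}(P,A).$$

**Proof:** We have $\|\delta\|\le1/(2M')$, so $Q\le2P$. If $\phi$ is a test for $P$, then $\phi/\sqrt2$ is one for $Q$, and

$$P^A\phi\le Q^A\phi+M'\|\delta\|\le\sqrt2\,I_{M'}(Q,A)+\tfrac12\le2I_{M'}(Q,A).$$

Now let $\phi$ be a test for $Q$ and put $s=\max\{1,\sqrt{P\phi^2}\}$. Then $\phi/s$ is a test for $P$. By (2), $s^2\le1+M'\sum_B\delta_BP^B\phi\le1+s/2$. Hence $s\le2$, and $Q^A\phi\le2P^A\phi\le4I_{M'}(P,A)$. ■

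## 2.2 Proof of Locality

In this subsection $u$ is any admissible assignment of lengths, and states are written $\pm1$.

The part of $T$ on the head side of a directed edge $g$, including the head, lies *beyond* $g$. Its edges are directed away from $g$. If the head is internal, $g$ has two *children* $g_1,g_2$. We count *depth* from $g$, which itself has depth $0$. The path from $g$ to an edge at depth $i$ has $i$ *side edges*, namely the children it does not take. A leaf set $J$ *covers* a set of directed edges if it has a leaf beyond each of them.

Let $X_g$ be the states of the leaves of $J$ beyond $g$. Let $m_g$ and $m_g^\circ$ be the conditional means of the tail and head of $g$ given $X_g$. Thus $m_g=\theta_gm_g^\circ$, where $\theta_g=\exp(-2u_g)$. Put

$$b_g=E\sqrt{1-m_g^2},\qquad b_g^\circ=E\sqrt{1-(m_g^\circ)^2}.$$

These are Bhattacharyya coefficients, $\sum_x\sqrt{\Pr[x\mid+]\Pr[x\mid-]}$. They can only decrease as observations are added, and they multiply over conditionally independent observations. Since also $1-\theta_g^2\le4u_g$,

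$$b_g^\circ=b_{g_1}b_{g_2},\qquad b_g\le b_g^\circ+2\sqrt{u_g}.\tag{4}$$

Let $\rho=(1-4\alpha^2)^{1/4}$ and $\tau_j=\frac14(1-\rho)^2\rho^{2j+2}$. The *capacity* $c_g$ is the largest integer $j\ge1$ with $u_g\le\tau_j$. We set $c_g=1$ if there is none, and $c_g=\infty$ if $u_g=0$. A finite capacity always satisfies $u_g>\tau_{c_g+1}$. Define *flows* by

$$F_g^\circ=F_{g_1}+F_{g_2},\qquad F_g=\min\{c_g,F_g^\circ\},$$

with $F_g^\circ=\infty$ if the head is a leaf. Every flow is at least $1$.

**Lemma 3** *For each integer $1\le j\le F_g^\circ$ there is a connected set $U(g,j)$ of at most $2j-1$ directed edges, containing $g$, with the following property. If $J$ covers it, then $b_g^\circ\le\rho^{j+1}$. If also $j\le c_g$, then $b_g\le\rho^{j+1}$.*

**Proof:** For $j=1$ take $\{g\}$. A single leaf has correlation at least $2\alpha$ with either end of $g$, so both coefficients are at most $\rho^2$.

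Let $j\ge2$. If the head is a leaf, take $\{g\}$, which gives $b_g^\circ=0$. Otherwise write $j=j_1+j_2$ with $1\le j_i\le F_{g_i}$, and take $\{g\}\cup U(g_1,j_1)\cup U(g_2,j_2)$. By induction and (4), $b_g^\circ\le\rho^{j+2}$ in both cases. If $j\le c_g$, then $b_g\le\rho^{j+2}+(1-\rho)\rho^{j+1}=\rho^{j+1}$. ■

Let $\nu_j(g,f)$ count the side edges of flow at least $j$ on the path from $g$ to $f$.

**Lemma 4** *For each $j$ there is $c=c(\alpha,j)$ such that, for all $g$ and $i\ge1$,*

$$\sum_{f\text{ at depth }i}2^{-\nu_j(g,f)}\le2(2i)^c.$$

**Proof:** Call an edge *light* if its flow is less than $j$. If a light edge has capacity at least $j$, both its children have strictly smaller flow. So on a directed path, each light edge is followed within $j-1$ steps by the end of the path or by an edge of capacity less than $j$, possibly itself. A path has at most $\Lambda/\tau_j$ edges of the latter kind. It therefore has at most $c=j(1+\Lambda/\tau_j)$ light edges.

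Walk away from $g$ at random. If exactly one child is light, take it with probability $1/(2i)$. Otherwise choose uniformly. A given $f$ at depth $i$ is reached with probability at least

$$(2i)^{-c}\,2^{-\nu_j(g,f)}\left(1-\tfrac1{2i}\right)^i.$$

The last factor is at least $1/2$, and the probabilities sum to at most $1$. ■

Given $D$, let $Z_g$ list the states of the heads of the edges at depth $D$ from $g$, and of the leaves reached at smaller depth. Let $\bar m_g$ be the conditional mean of the tail of $g$ given $Z_g$.

**Lemma 5** *For each $\epsilon>0$ there is $D=D(\alpha,\epsilon)$ such that $E|\bar m_g-m_g|\le\epsilon$ whenever $J$ covers all edges of depth at most $2D$ from $g$.*

**Proof:** For $f$ of depth at most $D$, define $\bar m_f,\bar m_f^\circ,\bar b_f,\bar b_f^\circ$ from the part of $Z_g$ beyond $f$. The Markov property gives $m_f^\circ=E[\bar m_f^\circ\mid X_f]$. Hence $\Delta_f=b_f-\bar b_f\ge0$.

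For $0\le\theta\le1$, the function $\sqrt{1-x^2}-\sqrt{1-\theta^2x^2}$ is concave on $[-1,1]$. Jensen's inequality and (4) therefore give, for $f$ of depth less than $D$ with internal head,

$$\Delta_f\le b_f^\circ-\bar b_f^\circ\le b_{f_2}\Delta_{f_1}+b_{f_1}\Delta_{f_2}.$$

If the head of $f$ is a leaf, it belongs to $J$ and $\Delta_f=0$. At depth $D$ we use $\Delta_f\le1$.

Choose $j$ with $\rho^j\le1/2$, and let $D\ge2j$. By Lemma 3, every side edge $s$ has $b_s\le\rho$, and $b_s\le\rho/2$ if $F_s\ge j$. Iterating the recursion and applying Lemma 4,

$$\Delta_g\le\rho^D\sum_{f\text{ at depth }D}2^{-\nu_j(g,f)}\le2(2D)^c\rho^D.$$

Finally, $\sqrt{1-x^2}+x^2/2$ is concave, so $E(\bar m_g-m_g)^2\le2\Delta_g$. Take $D$ large. ■

Write $u|W$ for the lengths obtained by setting those outside $W$ to zero. The next lemma says that a few leaves see $e$ almost as well as all the leaves would, even with the noise outside a small neighborhood of $e$ removed.

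**Lemma 6** *There is $t_0\le C\ln M$ such that the following holds for every admissible $u$. Each edge $e$ can be assigned a connected set of edges $W_e\ni e$, and a connected set $U_e$ of at most $t_0$ directed edges, so that:*

1. *If $J$ covers $U_e$, then $I(\mathcal P_{u|W_e},e)\le CM^\beta I((\mathcal P_u)_J,e)$.*
2. *Each $W_e$ shares an edge with $W_f$ for at most $CM^\beta$ edges $f$.*

**Proof:** Let $F_0$ be the least integer with $\rho^{F_0}\le M^{-2}$, so that $F_0\le C_\alpha\ln M$. Let $\ell$ be a sufficiently large integer depending on $\alpha$ and $\beta$. Put $\omega=1-\exp(-2\tau_{\ell+1})$, and take $D$ from Lemma 5 with $\epsilon=\exp(-2\ell/\omega)$.

*Construction.* Call a direction $\vec e$ of $e$ *strong* if $F_{\vec e}^\circ\ge F_0$. In a direction that is not strong, explore outward from the children of $\vec e$. An edge $g$ that is reached is

- *long* if $c_g\le\ell$;
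- *saturated* if $\ell<c_g\le F_g^\circ$;
- *open* otherwise.

The exploration continues only to the children of open edges. The long and saturated edges form the *frontier*. Open edges have $F_g=F_g^\circ<\infty$, so the frontier flows in this direction sum to $F_{\vec e}^\circ<F_0$. Over both directions there are thus at most $2F_0$ frontier edges, at most $2F_0$ open edges, and at most $2F_0/\ell$ saturated edges.

Let $W_e$ consist of $e$, the explored edges, and all edges within depth $D$ of a long edge. Let $U_e$ consist of both directions of $e$, the explored edges, all edges within depth $2D$ of a long edge, the sets $U(g,c_g)$ for saturated $g$, and the sets $U(\vec e,F_0)$ for strong $\vec e$. Both $W_e$ and $U_e$ have at most $C\ln M$ elements.

*Proof of 2.* Suppose $f\in W_e$ and $f\ne e$. The path from $e$ to $f$ has at most $F_0+D$ steps. Its side flows up to the frontier sum to less than $F_0$, so at most $F_0/\ell+D$ of its side edges have flow at least $\ell$. The reversed path has the same side edges. Applying Lemma 4 to both directions of $f$ shows that $f$ lies in $W_e$ for at most $C\,2^{F_0/\ell}F_0^{C}$ edges $e$. For large $\ell$ we have $2^{F_0/\ell}\le M^{\beta/2}$. Multiplying by $|W_e|$ proves 2.

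*Proof of 1.* Let $E$ refer to the process with lengths $u$, and $E^e$ to the same process with one extra change on $e$. Let $Z$ list the head states of the strong directions and saturated edges, together with $Z_g$ for each long $g$. The law of $Z$ depends only on the lengths in $W_e$. When all other lengths vanish, $Z$ determines the leaves. An optimal test therefore gives a function $0\le\phi\le M$ with

$$E\phi(Z)^2\le1,\qquad E^e\phi(Z)=I(\mathcal P_{u|W_e},e).$$

We imitate $Z$, block by block, by a randomized function $\tilde Z$ of the states of $J$. Condition on the states at the ends of $e$ and at the tails of the frontier edges. The blocks are then independent, and their laws are the same under $E$ and $E^e$.

**Case 1: a strong direction.** Output the sign of $m_{\vec e}^\circ$, breaking ties at random. By symmetry and Lemma 3, it is wrong with probability $E(1-|m_{\vec e}^\circ|)/2\le b_{\vec e}^\circ\le M^{-2}$.

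**Case 2: a saturated edge $g$.** Here $c_g=F_g$ is finite, and $b_g^\circ\le\rho^{c_g+1}\le C_\alpha\sqrt{u_g}$. By Markov's inequality, $1-(m_g^\circ)^2\le C_\alpha u_g$ with probability at least $1/2$. On this event output the sign of $m_g^\circ$, again breaking ties at random. Otherwise output an erasure.

By symmetry, the event is independent of the states at the ends of $g$. Given the event, the output differs from the head with probability at most $\min\{1/2,C_\alpha u_g\}$. Let $p\ge2\alpha u_g$ be the change probability of $g$. The output then differs from the tail with a probability between $p$ and $\min\{1/2,C_\alpha p\}$. So each value $\pm1$ is output with a probability within a factor $C_\alpha$ of its probability in $Z$.

**Case 3: a long edge $g$.** Let $\pi$ be the joint law of $(Z_g,X_g)$ when the tail is uniform. Sample $\tilde Z_g$ from $\pi(\cdot\mid X_g)$. Given the tail state $s$, the pairs $(Z_g,X_g)$ and $(\tilde Z_g,X_g)$ have densities $1+s\bar m_g$ and $1+sm_g$ with respect to $\pi$. Both densities lie in $[\omega,2]$, since $u_g>\tau_{\ell+1}$.

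Their log ratio is therefore at most $\xi_g=|\bar m_g-m_g|/\omega$ in absolute value. We have $\xi_g\le2/\omega$, and by Lemma 5 the mean of $\xi_g$ under either law is at most $2\epsilon/\omega$. By convexity, the mean of $\exp(\ell\xi_g)$ is at most $1+\epsilon\exp(2\ell/\omega)=2$.

Now combine the blocks, keeping the variables $X_g$ of Case 3 as part of the outcome. Under either law, Markov's inequality gives $\sum_g\xi_g\le\ell^{-1}\ln(4^{F_0}M^2)$ except with probability $M^{-2}$. Suppose first that the guesses of Case 1 are replaced by the true states. On erasure-free outcomes satisfying this inequality, the true and imitated laws differ by a factor of at most

$$a=C_\alpha^{2F_0/\ell}\,(4^{F_0}M^2)^{1/\ell}\le M^{C_\alpha/\ell}.$$

Restoring the guesses changes the outcome with probability at most $2M^{-2}$. Set $\phi=0$ on outcomes containing an erasure, and remove the conditioning. We obtain

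$$E\phi(\tilde Z)^2\le a+3,\qquad E^e\phi(Z)\le a\big(E^e\phi(\tilde Z)+2/M\big)+1/M.$$

Take the conditional mean of $\phi(\tilde Z)/\sqrt{a+3}$ given the observed element of $G_J$. This function is the same under $E$ and $E^e$, and it is an $M$-test for $(\mathcal P_u)_J$. Writing $I_J=I((\mathcal P_u)_J,e)\ge1$, we conclude that

$$I(\mathcal P_{u|W_e},e)\le a\sqrt{a+3}\,I_J+a+1\le4a^{3/2}I_J.$$

For large $\ell$ this proves 1. ■

# 3 A Window-Based Method and Its Analysis

A *quartet* $q=ii'|jj'$ is a pair of disjoint leaf sets $\{i,i'\}$ and $\{j,j'\}$, where $i=i'$ and $j=j'$ are allowed. A split *displays* $q$ if it puts these sets on opposite sides. For weights $u$, let $u(q)$ be the total weight of the splits displaying $q$. For a function $z$ on quartets, let

$$z_A=\min\{z(q):A\text{ displays }q\}.$$

We use the following standard facts [3, 4].

**Lemma 7** *Let $u\ge0$ be supported on a binary tree with leaf set $J$. Every split $A$ of $J$ displays a quartet that is displayed by no split of the tree other than $A$. Hence if $0\le z(q)\le u(q)$ for all $q$, then $z_A\le u_A$ for all $A$. The splits with $z_A>0$ can then be listed in polynomial time.*

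**Proof:** If $A$ is an edge of the tree, choose a leaf in each adjacent branch, using a leaf twice if it is an end of the edge. Otherwise $A$ crosses some split of the tree, because the splits of a binary tree form a maximal compatible family. Choose a leaf in each of the four intersections. The tree resolves these leaves differently from $A$.

To list the positive splits, insert the leaves one at a time. Each positive split either isolates the new leaf or extends an earlier positive split. This leaves $O(|J|)$ candidates per step. ■

Put $\delta_0=5\sigma/\alpha$, $t=2t_0+4$ and $r=\lceil\log_2M\rceil$. For a sufficiently large constant $C_1$, put

$$\kappa=\min\{M^{\beta/2},3^t\},\qquad\eta=C_1\kappa t^2r\sigma.$$

Since $t$ and $r$ are $O(\log M)$, we have $t\eta\le CM^\beta\sigma$.

**Algorithm Outline:**

1. From the first $\lceil k/2\rceil$ characters, compute the empirical correlations $\theta^*_{ij}$ of the $\pm1$ states. Set $w^*_{ij}=-\frac12\ln\max\{\theta^*_{ij},2\alpha\}$ and
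$$z^0(ii'|jj')=\tfrac12\max\{0,\;w^*_{ij}+w^*_{i'j'}-w^*_{ii'}-w^*_{jj'}-\delta_0\}.$$
Let $T_0$ be the tree formed by the pendant edges and the splits with $z_A^0>0$. If $32tM\eta>1$, output $T_0$ with lengths $z_A^0$.
2. For each edge of $T_0$, fix one representative leaf on each side. A *window* consists of the representatives of a connected set of at most $t_0$ edges, together with any four leaves. List all windows. Each has at most $t$ leaves.
3. In each window $J$, compute split weights $v^J$ from the remaining characters, as described in Section 3.1.
4. Let $z(q)$ be the largest of $z^0(q)$ and the values $v^J(q)$ over windows containing $q$. Output the tree $\hat S$ with lengths $\hat w_A=z_A$.

## 3.1 Accuracy of the Estimates

**Lemma 8** *With probability at least $1-n^{-4}$, every quartet satisfies $w(q)-\delta_0\le z^0(q)\le w(q)$.*

**Proof:** By Hoeffding's inequality, with this probability all correlations are estimated to within $5\sigma$. Each $w^*_{ij}$ is then within $\delta_0/4$ of the path length $w_{ij}$. The lemma follows from the four-point identity $w(q)=\frac12\max\{0,w_{ij}+w_{i'j'}-w_{ii'}-w_{jj'}\}$. ■

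Divide the remaining characters into $r$ equal batches. In a window $J$, initialize $v_A$ to the minimum of $z^0(q)$ over the quartets in $J$ displayed by $A$. Then perform rounds $j=1,\dots,r$ with $M_j=\min\{2^j,M\}$.

In round $j$, put $Q=\mathcal P_v$. For each split $A$ of $J$, compute an optimal $M_j$-test $\phi$ for $(Q,A)$. This is a scaled and truncated likelihood ratio, and can be found by sorting.

The test may also respond to splits other than $A$, so we undo the noise on a few paths. For each quartet $q$ in $J$ displayed by $A$, let $v'$ be the restriction of $v$ to splits that are nontrivial on the leaves of $q$. Let $H\subset G_J$ be the set of splits displaying $q$, and define

$$\psi_q=\mathcal P_{-v'}*\big(\mathbf 1_H\cdot(\mathcal P_{v'}*\phi)\big).$$

Let $\bar\psi_q$ be its mean over batch $j$. Update all splits simultaneously by

$$v_A\leftarrow v_A+\frac{\max\{0,\;\min_q\bar\psi_q-\eta\}}{I_{M_j}(Q,A)}.$$

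**Lemma 9** *Suppose $32tM\eta\le1$. With probability at least $1-n^{-2}$, the conclusion of Lemma 8 holds, and every window $J$, with true split weights $u$, satisfies*

$$0\le(u_A-v_A^J)\,I(\mathcal P_u,A)\le4\eta\quad\text{for all }A.$$

**Proof:** Assume the conclusion of Lemma 8. Write $P=\mathcal P_u$ and $\delta=u-v$. We show by induction that after round $j$,

$$0\le\delta_A\le\delta_0,\qquad\delta_AI_{M_j}(P,A)\le4\eta.\tag{5}$$

For $j=0$ and $M_0=1$, this follows from Lemmas 7 and 8, since $\delta_0\le\eta$.

Consider the start of round $j$. Fewer than $2t$ splits have $\delta_B>0$, so

$$\sum_B\delta_BI_{M_j}(P,B)\le16t\eta\le1/(2M_j).$$

Lemma 2 gives $I_{M_j}(Q,A)\ge I_{M_j}(P,A)/2$.

*The mean of $\psi_q$.* The measure $\mathcal P_{v-v'}$ is supported on the subgroup that is trivial on the leaves of $q$. The set $H$ is a nonzero coset of this subgroup. Convolution on $G_J$ is self-adjoint, so for every $B\in G_J$,

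$$Q^B\psi_q=\mathcal P_{v-v'}^B\big(\mathbf 1_H\cdot(\mathcal P_{v'}*\phi)\big)=\mathbf 1_H(B)\,Q^B\phi.$$

In particular $Q\psi_q=0$. Since $\delta\ge0$ is supported on the true tree on $J$, Lemma 7 gives

$$\min_q\sum_B\delta_BQ^B\psi_q=\delta_AI_{M_j}(Q,A).\tag{6}$$

Three paths span the leaves of $q$, so $\|v'\|\le3\Lambda$. By (1),

$$|\psi_q|\le\exp(6\Lambda)\,\mathcal P_{2v'}*\phi\le CM.\tag{7}$$

Thus (3) shows that $P\psi_q$ differs from $\sum_B\delta_BQ^B\psi_q$ by at most $Ct^2\sigma^2M$.

*The variance of $\psi_q$.* By (7) and Jensen's inequality, $P\psi_q^2\le C\,\mathcal P_{u+2v'}\phi^2$. Passing from $u$ to $u+2v'$ at most triples the weights of the splits nontrivial on $q$, and leaves the others unchanged.

Let $N$ count the changes on those splits. The likelihood ratio of the Poisson counts is at most $3^N$. Under the larger weights, $N$ is Poisson with mean at most $9\Lambda$, so

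$$\Pr[3^N>M^\beta]\le M^{-2}E\,3^{2N/\beta}\le CM^{-2}.$$

Hence $\mathcal P_{u+2v'}\phi^2\le M^\beta P\phi^2+C$. Also, tripling a weight multiplies the probability of either parity of its count by at most $3$, so $\mathcal P_{u+2v'}\le9^tP$. The proof of Lemma 2 gave $P\phi^2\le4$. Together these bounds yield $P\psi_q^2\le C\kappa^2$.

*Sampling error.* Batch $j$ has at least $k/(4r)$ characters and is independent of $\psi_q$. There are $n^{O(t)}$ choices of window, round, split and quartet. By Bernstein's inequality, with total failure probability at most $n^{-3}$, every estimate made while (5) holds satisfies

$$\Big|\bar\psi_q-\sum_B\delta_BQ^B\psi_q\Big|\le C\big(\kappa\sqrt{tr}\,\sigma+trM\sigma^2+t^2M\sigma^2\big)\le\eta.$$

The last step uses $M\sigma\le1$ and the choice of $C_1$.

By (6), the update does not exceed $\delta_A$, and it leaves a residual of at most $2\eta/I_{M_j}(Q,A)$. This proves (5) for round $j$. ■

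## 3.2 Analysis of the Windows

From now on $P=\mathcal P_w$.

**Lemma 10** *On the event of Lemma 9, the algorithm takes time $k\,n^Cd^{C\ln M}$. Its output is supported on $T$ and satisfies, for every edge $e$,*

$$0\le w_e-\hat w_e\le\delta_0,\qquad(w_e-\hat w_e)\,I(P,e)\le CM^{2\beta}\sigma.$$

**Proof:** We have $z^0(q)\le z(q)\le w(q)$. Lemmas 7 and 8 give the statement about the support and the first pair of inequalities.

Let $J$ be a leaf set that becomes a window when the leaves of any quartet are added. If $e$ displays $q$, Lemma 9 applied to that window gives $z(q)\ge w_e-4\eta/I(P_J,e)$. Minimizing over $q$,

$$(w_e-\hat w_e)\,I(P_J,e)\le4\eta.\tag{8}$$

Take $U_e$ and $W_e$ from Lemma 6 with $u=w$. The tree $T_0$ is a contraction of $T$ that keeps all pendant edges. From each $g\in U_e$, follow a directed path to its first surviving edge, which may be $g$ itself. These at most $t_0$ surviving edges are connected in $T_0$, being the image of a connected set. Their representatives form a set $J$ covering $U_e$. Hence

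$$I(P,e)\le I(\mathcal P_{w|W_e},e)\le CM^\beta I(P_J,e).$$

Combining this with (8) and $\eta\le CM^\beta\sigma$ gives the last inequality.

Every edge contracted in $T_0$ has $p_e\le w_e\le\delta_0$, so $T_0$ has degree at most $d$. A connected set of at most $t_0$ edges is described by a walk of at most $2t_0$ steps. There are therefore $n^{O(1)}d^{O(t_0)}$ windows. Each costs $k\,2^{O(t)}\le kn^C$ operations. ■

## 3.3 Edgewise Closeness Implies $V$ Closeness

Adding the edge errors by the triangle inequality would give only $O(n\sigma)$. The small overlap of the sets $W_e$ gives a better bound.

**Lemma 11** *Suppose $0\le\hat w\le w$, $\delta=w-\hat w$, and $\delta_eI(P,e)\le\epsilon$ for all $e$. Then $\|\mathcal P_w-\mathcal P_{\hat w}\|\le C_2\,\epsilon\,nM^{2\beta-1}$, where $C_2$ depends only on $\alpha$ and $\gamma$.*

**Proof:** We may assume that the claimed bound is less than $2$. Since $M\le\sqrt n$, this gives $\epsilon M\le2n^{-\beta}/C_2$.

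For $s\in[0,1]$, put $u=w-s\delta$ and $Q=\mathcal P_u$. The derivative of $Q$ in $s$ is $-\sum_e\delta_e(Q^e-Q)$. It suffices to bound its norm for each $s$.

Apply Lemma 6 to $u$. Cover $U_e$ by a set $J$, choosing for each directed edge a leaf at most $\log_2n$ steps beyond it. The subtree spanned by $J$ has at most $C\ln^2n$ edges, and each satisfies $\delta_fI(P_J,f)\le\epsilon$. For large $C_2$ we have $C\epsilon\ln^2n\le1/(2M)$. Lemma 2 then gives $I(Q_J,e)\le4I(P_J,e)\le4I(P,e)$. Consequently $I_e:=I(\mathcal P_{u|W_e},e)$ satisfies

$$\delta_eI_e\le CM^\beta\epsilon.\tag{9}$$

Realize a character as $X=\sum_fN_ff$, with independent Poisson counts $N_f$ of means $u_f$. Put $Y_e=\sum_{f\in W_e}N_ff$. Let $R_e$ be the function that Lemma 1 gives for $(\mathcal P_{u|W_e},e)$, evaluated at $Y_e$. Then $ER_e^2\le I_e^2$ and $0\le1-ER_e\le I_e/M$. Since $X-Y_e$ is independent of $Y_e$, every function $|\chi|\le1$ satisfies

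$$\big|(Q^e-Q)\chi-E[(R_e-ER_e)\chi(X)]\big|\le2I_e/M.\tag{10}$$

The variables $R_e$ and $R_f$ are independent unless $W_e$ and $W_f$ share an edge. By part 2 of Lemma 6,

$$\operatorname{Var}\Big(\sum_e\delta_eR_e\Big)\le CM^\beta\sum_e\delta_e^2I_e^2.$$

Sum (10) with weights $\delta_e$, and apply the Cauchy-Schwarz inequality and (9). This gives

$$\Big\|\sum_e\delta_e(Q^e-Q)\Big\|\le CM^\beta\epsilon\Big(\sqrt{nM^\beta}+\frac nM\Big).$$

The lemma follows because $\sqrt n\le n/M$. ■

These lemmas yield the main result.

**Theorem 1** *Let $S$ satisfy (A), let $\gamma\in(0,1)$, and let $2\le M\le\sqrt n$. With probability at least $1-n^{-2}$, the algorithm runs in time $k\,n^Cd^{C\ln M}$, outputs only splits of $S$, and achieves*

$$V(S,\hat S)\le\min\Big\{\frac{20}{\alpha},\;\frac{C}{M^{1-\gamma}}\Big\}\;n\sqrt{\frac{\ln n}{k}}.$$

*In particular, $M=\sqrt n$ gives $V(S,\hat S)\le Cn^{1/2+\gamma}/\sqrt k$ in time $k\,n^{C\ln d}$.*

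**Proof:** By Lemmas 7, 8 and 10, the statements about time and splits hold, and $0\le w_e-\hat w_e\le\delta_0$, whether or not the algorithm stops at Step 1. By (2), $V\le4n\delta_0=20n\sigma/\alpha$.

It remains to prove $V\le C_3M^{\gamma-1}n\sigma$ for a large constant $C_3$. We may assume that the right side is less than $2$. Then

$$32tM\eta\le CM^{1+\beta}\sigma\le\frac{2CM^{2-3\beta}}{C_3n}\le1.$$

So Lemmas 9 and 10 apply. Lemma 11 with $\epsilon=CM^{2\beta}\sigma$ completes the proof, since $4\beta=\gamma$. ■

**Remark.** Since $d\le n$, the time is always $k\,n^{O(\log n)}$. If $S$ is binary and its internal edges have $p_e\ge n^{-1/2}$, then $d=3$ as soon as $k>25n\ln n/\alpha^2$, and the time is polynomial. If the topology is supplied, we may take $T_0=T$, and the time is polynomial however short the edges are.

Windows of constant size already improve on [10] for trees of small total length.

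**Theorem 2** *Let $S$ satisfy (A), and put $L=\sum_ep_e$. There is a polynomial-time algorithm that, with probability at least $1-n^{-2}$, achieves*

$$V(S,\hat S)\le C_\alpha\,\frac{(\sqrt n+L)\ln^3n}{\sqrt k}.$$

**Proof:** Fix $\gamma=1/2$, $M=\sqrt n$ and $t=8$, and use all sets of two to eight leaves as windows. Then $\eta\le C\sigma\ln n$. If $32tM\eta>1$, the claimed bound is trivial. Otherwise Lemma 9 and (8) hold with the same proofs.

For an edge $e$, form a quartet from the nearest leaf in each adjacent branch, using an end of $e$ twice if it is a leaf. Let $s_e$ be the sum of the four distances from these leaves to $e$, and let $H$ be the event that a character displays the quartet. This event requires a change on $e$, or changes on both paths at one end of $e$. Hence $P(H)\le w_e+s_e^2$, while $P^e(H)\ge\exp(-3\Lambda)$. Using the test $\mathbf 1_H/\sqrt{w_e+s_e^2+1/n}$ in (8) gives

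$$\delta_e:=w_e-\hat w_e\le C\eta\big(\sqrt{w_e}+s_e+n^{-1/2}\big).$$

Put $\delta'_e=\min\{\delta_e,C\eta\sqrt{w_e}\}$. The relative entropy of the Poisson counts with means $w-\delta'$, with respect to those with means $w$, is at most $\sum_{w_e>0}(\delta'_e)^2/w_e\le Cn\eta^2$. Apply Pinsker's inequality to this part of the error and (2) to the rest. We get

$$V\le C\eta\Big(\sqrt n+\sum_es_e\Big).$$

The distance from the tail of $g$ to the nearest leaf beyond it is at most the expected length of a uniform walk away from $g$. That expectation is $\sum_f2^{-\operatorname{depth}(g,f)}w_f$. Sum over $g$ and reverse the paths. The coefficient of $w_f$ becomes the expected number of edges in two such walks, one in each direction from $f$.

The expected number of steps of such a walk equals the binary entropy of its final leaf, so it is at most $\log_2n$. Each $g$ contributes to at most two of the $s_e$. Therefore $\sum_es_e\le C\|w\|\ln n\le CL\ln n$, and the theorem follows. ■

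## 3.4 An Arbitrary Root Distribution

We use the minimum distance estimate [8, Ch. 6] in the following form. Suppose we have $k$ samples from an unknown distribution, and $N$ candidates that can be evaluated and sampled in polynomial time. Then in time polynomial in $n,k,N$ we can select a candidate whose error, with probability at least $1-n^{-2}$, is at most three times the best error plus $O(\sqrt{\ln(nN)/k})$.

**Corollary 1** *If the root bit has an arbitrary unknown distribution, then with probability at least $1-2n^{-2}$ one can achieve*

$$V(S,\hat S)\le CM^{\gamma-1}n\sigma+C\sqrt{\ln k/k}.$$

*The time is that of Theorem 1 on half the characters, plus a polynomial in $n$ and $k$.*

**Proof:** Complementing each character with probability $1/2$ makes the root uniform. Do this to half the characters, and compute $\hat w$ from them.

Move the root down to its first branching if necessary, so that it lies on an edge $e_0$ of $T$. Attach a new leaf there by an edge of length zero, dividing $e_0$ in the same ratio under $w$ and $\hat w$.

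The bound of Lemma 11 holds for these two extended trees, up to a constant. Indeed, if $e_0\notin W_e$, the new leaf is joined to an old leaf by a path avoiding $W_e$. So $Y_e$ determines its own extension to the new leaf, and (10) is unchanged. At most $CM^\beta$ edges have $e_0\in W_e$, and each contributes at most $2\delta_e\le2\epsilon$ to the derivative.

The distribution with a biased root is obtained by weighting the two states of the new leaf by numbers in $[0,2]$ and summing it out. This at most doubles the distance. Try all root positions and root probabilities on a grid of spacing $1/k$. One of these $O(nk^2)$ candidates incurs only $O(1/k)$ further error. Select among them with the unused characters. ■

# 4 Conclusion

Under the hypothesis of Farach and Kannan, a nearly linear number of characters suffices to learn a CFT in quasi-polynomial time. The time is polynomial when $d$ is bounded, when the topology is known, or when $L=O(\sqrt n)$. Three questions are not settled by these results.

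First, what is the best rate in polynomial time when both $d$ and $L$ are of order $n$? In that case our polynomial-time gain over [10] is only an arbitrary constant factor.

Second, can the factor $n^\gamma$ be replaced by a power of $\ln n$? It enters through Lemma 6 and through the variance bound in Lemma 9.

Third, can the nearly optimal rate be attained with a polynomial dependence on $1/\alpha$? The constants in Lemma 6 grow much faster than that, and we have not tried to optimize them.

# References

[1] E. Abbe, E. Cornacchia, Y. Gu, and Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. *Proc. COLT*, 2021. arXiv:2101.12601.

[2] A. Ambainis, R. Desper, M. Farach, and S. Kannan. Nearly tight bounds on the learnability of evolution. *Proc. 38th FOCS*, pages 524–533, 1997.

[3] V. Berry and D. Bryant. Faster reliable phylogenetic analysis. *Proc. RECOMB*, 1999.

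[4] P. Buneman. The recovery of trees from measures of dissimilarity. In *Mathematics in the Archaeological and Historical Sciences*. Edinburgh University Press, 1971.

[5] D. Clancy, Jr., H. Lyu, and S. Roch. Sample complexity of branch-length estimation by maximum likelihood. arXiv:2507.22038, 2025.

[6] M. Cryan, L. A. Goldberg, and P. W. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.*, 31(2):375–397, 2001.

[7] C. Daskalakis, E. Mossel, and S. Roch. Phylogenies without branch bounds: Contracting the short, pruning the deep. arXiv:0801.4190, 2008.

[8] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[9] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 10(2):410–433, 2000.

[10] M. Farach and S. Kannan. Efficient algorithms for inverting evolution. *J. ACM*, 46(4):437–449, 1999.

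[11] I. Gronau, S. Moran, and S. Snir. Fast and reliable reconstruction of phylogenetic trees with very short edges. *Proc. SODA*, 2008.

[12] M. D. Hendy, D. Penny, and M. A. Steel. A discrete Fourier analysis for evolutionary trees. *Proc. Natl. Acad. Sci. USA*, 91:3339–3343, 1994.

[13] V. Kandiros, C. Daskalakis, Y. Dagan, and D. Choo. Learning and testing latent-tree Ising models efficiently. *Proc. COLT*, 2023. arXiv:2211.13291.

[14] E. Mossel. Phase transitions in phylogeny. *Trans. Amer. Math. Soc.*, 356:2379–2404, 2004.
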